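# Flip Complexity for Discrete Parameter Update Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** When weights are stored as integers, training proceeds by *flips*: changes of one weight by one grid step. We determine, up to constants, how many flips smooth convex training requires. Suppose the optimum is $q$ grid steps away, and the target excess loss is $\varepsilon$ in units where the noise floor is constant. In high dimension, the optimal number of flips per weight is
$$\Theta\Big(q\sqrt{\log(q^2/\varepsilon)}+q^2/\varepsilon^2\Big).$$
The lower bound holds for all randomised schemes, even with unlimited real-valued memory and exact gradients. At the noise floor, oscillation is therefore unavoidable, and the memoryless multinomial update is optimal. The coarsest usable grid is not the cheapest: one third more bits reduce the cost of relative accuracy $\eta$ from $\eta^{-1}$ to $\eta^{-2/3}\log^{1/3}(1/\eta)$ flips per weight, and no grid does better.

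## 1 Introduction

Low-precision training evaluates a model only at weights on a grid. Its theory has mainly studied the noise floor, the accuracy at which a given method stops improving [2, 3, 4]. Wilson, Zanasi and Constantinides [1] proposed making the update rule itself integer-valued. They proved convergence to such a floor and introduced a multinomial rule as an example. Their stated aim was to find settings in which such rules are more efficient than quantisation.

To compare efficiency one needs a cost, and integer updates have a natural one: the number of flips. Each multinomial trial produces at most one flip, and in resistive memory a flip corresponds to a programming pulse [5]. In practice, quantised weights often oscillate between neighbouring values [6], so that many flips are later undone. We ask how much of this a better optimiser could avoid.

For smooth convex losses we answer the question up to constants, with three consequences.

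- At the noise floor, every scheme needs order $q^2$ flips per weight to travel a distance $q$. This remains true if a change of any size counts as a single write. With real-valued weights, Nesterov's method [7] needs only $O(q)$ writes per weight.
- The single-trial multinomial rule attains this bound. At the floor, master weights, momentum and error feedback can therefore save at most a constant factor.
- Above the floor, a new rule is polynomially cheaper than both the multinomial rule and stochastic rounding. As a result, refining the grid can reduce the number of flips.

The nearest earlier work is that of Devolder, Glineur and Nesterov [8], who count calls to an inexact oracle. Gradients at rounded points are one such oracle, and their bounds contain a term of the form $q^2/\varepsilon^2$. We count movement and allow an exact gradient after every flip, so the obstruction must come from an actual convex function. Gupta, Balakrishnan and Ramdas [9] study the path length of gradient descent, and find a square-root-of-logarithm law for quadratics. Our first term gives such a law for the best scheme on all smooth convex losses.

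Our upper bound adapts level methods [10, 11]. The lower bounds use chains of random directions [12] and a wall function in the spirit of [13]. The main new ingredient is that the lattice lets a convex function conceal its next descent direction until the weights have moved by a whole grid step on average.

Section 2 sets out the model and the main results. Sections 3 and 4 analyse the two rules which attain the optimum, and Section 5 proves the lower bounds.

## 2 Discrete Updates and their Flip Complexity

We normalise all quantities per weight:
$$\langle x,y\rangle=\frac1d\sum_i x_iy_i,\qquad \|x\|=\langle x,x\rangle^{1/2},\qquad |x|_1=\frac1d\sum_i|x_i|.$$
Gradients and distances refer to this inner product. We have $|x|_1\le\|x\|$ for all $x$, and $|u|_1\le\|u\|^2$ for $u\in\mathbb Z^d$. A function is *$L$-smooth* if its gradient is $L$-Lipschitz. Implied constants are absolute.

**Definition 1 (Discrete update scheme).** A scheme starts at $w_0=0$. At step $k$ it receives $F(w_k)$ and $\nabla F(w_k)$, and sets
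$$w_{k+1}\leftarrow w_k-\bar g_k,$$
where $\bar g_k\in\mathbb Z^d$ is any randomised function of everything received so far. The step makes $\sum_i|\bar g_{k,i}|$ *flips*, and one *write* for each non-zero entry of $\bar g_k$.

This extends the updates of [1] by allowing arbitrary side memory. In particular, it includes methods which keep real-valued master weights and evaluate the loss at their rounding.

**Assumption 2 (Objective).** The loss per weight $F:\mathbb R^d\to\mathbb R$ is convex and $1$-smooth. It attains its minimum $F_*$ at a point $x_*$ with $\|x_*\|\le q$.

Call $w$ *$\varepsilon$-optimal* if $F(w)\le F_*+\varepsilon$. The example $F(x)=\frac12\|x-\frac12\mathbf 1\|^2$ shows that no scheme can guarantee $\varepsilon<1/8$. This is the noise floor.

Let $N_d(q,\varepsilon)$ be the infimum, over schemes, of the worst-case expected number of flips per weight made until the first $\varepsilon$-optimal iterate.

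**Theorem 3.** There is an absolute constant $c>0$ such that the following holds for $1/4\le\varepsilon\le cq^2$ and all $d\ge d_0(q,\varepsilon)$.

(a) The flip complexity is
$$N_d(q,\varepsilon)=\Theta\Big(q\sqrt{\log(q^2/\varepsilon)}+\frac{q^2}{\varepsilon^2}\Big).$$
The upper bound holds for every $d$.

(b) If $\varepsilon\le cq$, every scheme makes $\Omega(q^2/\varepsilon^3)$ expected writes per weight in the worst case. For constant $\varepsilon$, the optimal number of writes is thus also $\Theta(q^2)$.

*Proof.* The upper bound is Proposition 7 when $\varepsilon<24$, and Proposition 9, applied with $\varepsilon/2$, otherwise. The lower bounds are Propositions 12 and 13. When $\varepsilon>cq$, the second term in (a) is bounded and Proposition 12 alone suffices. ∎

We can now choose the precision. Take an $L$-smooth convex loss per weight with a minimiser at distance at most $R$, and ask for excess loss $\eta LR^2$, where $\eta\le c$. A grid of spacing $R/q$ corresponds to about $\log_2q$ bits per weight.

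**Corollary 4 (Optimal precision).** For $q\ge1/(2\sqrt\eta)$, the optimal number of flips per weight in high dimension is
$$\Theta\Big(q\sqrt{\log(1/\eta)}+\frac1{\eta^2q^2}\Big).$$
On the coarsest of these grids it is $\Theta(1/\eta)$. Its minimum over $q$ is
$$\Theta\big(\eta^{-2/3}\log^{1/3}(1/\eta)\big),\qquad\text{attained at}\quad q=\Theta\big(\eta^{-2/3}\log^{-1/6}(1/\eta)\big).$$

*Proof.* Rescale the spacing and the smoothness constant to $1$. The target becomes $\varepsilon=\eta q^2$. Apply Theorem 3 and balance the two terms. ∎

Thus $\frac12\log_2(1/\eta)$ bits are enough to represent a solution, whereas about $\frac23\log_2(1/\eta)$ bits minimise the cost of finding one.

**Corollary 5 (Strong convexity).** Restrict to losses which are also $1/\kappa$-strongly convex, where $\kappa$ exceeds an absolute constant. For $1/4\le\varepsilon\le q^2/\kappa$, the optimal number of flips per weight in high dimension is $\Theta(q\sqrt{\log\kappa}+\kappa/\varepsilon)$.

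*Proof.* For the upper bound, work in stages. From a lattice point within distance $r$ of $x_*$, use Proposition 9 to reach accuracy $\max\{\varepsilon,r^2/(8\kappa)\}$. This costs $O(r\sqrt{\log\kappa}+\kappa^2/r^2)$, and either finishes or halves $r$. Every stage has $r^2\ge\kappa\varepsilon$, so both terms sum geometrically. If a stage's target is below $24$, finish with Proposition 7 instead, at cost $O(r^2)=O(\kappa/\varepsilon)$.

For the lower bound, let $F$ satisfy Assumption 2 with radius $r\in[\sqrt{\kappa\varepsilon},q]$. The loss $(1-1/\kappa)F+\|x\|^2/(2\kappa)$ belongs to the restricted class. Its $\varepsilon$-optimal points are $3r^2/\kappa$-optimal for $F$. Apply Theorem 3 with $r=q$ and with $r=\sqrt{\kappa\varepsilon}$. ∎

We will use the interpolation theorem of Taylor, Hendrickx and Glineur [14]. Finitely many triples $(w,f_w,g_w)$ are the points, values and gradients of an $L$-smooth convex function on $\mathbb R^d$ if and only if every ordered pair satisfies
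$$f_{w'}-f_w-\langle g_w,w'-w\rangle\ \ge\ \frac1{2L}\|g_{w'}-g_w\|^2.\tag{2.1}$$

## 3 Example: Multinomial

We begin with the multinomial update of [1], with one trial and no zero inflation. We omit its smoothing constant, since the gradient is non-zero until the target is reached.

**Definition 6 (Single-trial multinomial update).** Let $g=\nabla F(w)$. Choose a coordinate $i$ with probability proportional to $|g_i|$, and subtract $\operatorname{sign}(g_i)$ from $w_i$.

**Proposition 7.** For every $\varepsilon>1/8$, this update reaches an $\varepsilon$-optimal point in at most $q^2/(\sqrt{8\varepsilon}-1)$ expected flips per weight.

*Proof.* Suppose $w$ is not $\varepsilon$-optimal. Applying (2.1) to $w$ and $x_*$ gives
$$\langle g,w-x_*\rangle\ge\varepsilon+\tfrac12\|g\|^2\ge\sqrt{2\varepsilon}\,|g|_1.$$
The next iterate $w'$ therefore satisfies
$$\mathbb E\|w'-x_*\|^2-\|w-x_*\|^2=\frac1d\Big(1-\frac{2\langle g,w-x_*\rangle}{|g|_1}\Big)\le-\frac{\sqrt{8\varepsilon}-1}{d}.$$
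Sum up to the hitting time and use $\|x_*\|\le q$. ∎

The rule thus reaches every accuracy above the exact floor $1/8$. It does not, however, benefit from a finer grid. Let $q$ be an integer, $d$ even, and $\lambda=16\varepsilon/q^2\le1$. Give half of the weights the loss $\frac12(x_i-\frac12)^2$, and the others the loss $\frac\lambda2(x_i-q)^2$. Reaching accuracy $\varepsilon$ requires $qd/4$ flips in the second half. A trial selects that half with probability at most $2\lambda q$, so the expected cost is at least
$$\frac{q^2}{128\varepsilon}=\frac1{128\eta}$$
flips per weight. The same argument applies to stochastically rounded gradient descent with any learning rates in $(0,1]$, because its expected flips are also proportional to $|g_i|$.

## 4 Example: Level Update

To improve on this, we keep a real-valued guess $z$ of the optimum and test points a small fraction of the way towards it. When a gradient refutes the guess, the test point is adjusted by only that fraction of the change in $z$.

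**Definition 8 (Level update).** Fix $12\le\varepsilon\le q^2$, and put
$$J=\log(eq^2/\varepsilon),\qquad\beta=q^2/J,\qquad\Phi(y,G)=\tfrac12\|y\|^2-\beta\log(G/\varepsilon).$$
Keep an anchor $a$, a bound $U$ and a last probe $\bar x$, initially $0$, $F(0)$ and $0$. Let $m$ be the maximum of the tangent planes of $F$ at all iterates so far. Repeat the following round.

1. Let $(z,G)$ minimise $\Phi$ over $\mathcal K=\{(y,G):\varepsilon\le G\le U-m(y)\}$, with minimum value $\varphi$. If $\mathcal K$ is empty or $\varphi>q^2/2$, move the weights to the lattice point nearest $a$ and stop.
2. In the first round, or if $\tau G\notin[3,12]$, *reset* $\tau\leftarrow6/G$. Put $x=a+\tau(z-a)$.
3. If $\|x-\bar x\|\le1$, *accept*: set $a\leftarrow x$ and $U\leftarrow U-1$. Otherwise *probe*: set $\bar x\leftarrow x$, move the weights to the lattice point nearest $x$, and update $m$.

Note that $\tau\le12/\varepsilon\le1$ throughout.

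**Proposition 9.** The level update stops at a $2\varepsilon$-optimal point. Its number of flips per weight and its number of gradient evaluations are both $O(q\sqrt J+q^2/\varepsilon^2)$.

*Proof.* **Accuracy.** We claim that $F(a)\le U$ always. In an accepting round, the current weights lie within $3/2$ of $x$, so smoothness gives $F(x)\le m(x)+9/8$. Since $m$ is convex and $m\le F$,
$$m(x)\le(1-\tau)U+\tau(U-G)\le U-3.$$
This proves the claim.

While $U\ge F_*+\varepsilon$, the pair $(x_*,\varepsilon)$ lies in $\mathcal K$ and has $\Phi\le q^2/2$. On stopping, therefore, $F(a)<F_*+\varepsilon$ and $\|\nabla F(a)\|\le\sqrt{2\varepsilon}$. Rounding $a$ adds at most $\sqrt{2\varepsilon}/2+1/8\le\varepsilon$ to the loss.

**The potential.** Consider any $n$ completed rounds. A subscript $k$ denotes the value at step 2 of round $k$. The tangent plane at $0$ shows that $G\le q\|y\|$ on $\mathcal K$. Hence $\log(G/\varepsilon)\le J+\|y\|/q$, and $\Phi(y,G)\ge\frac14\|y\|^2-2q^2$ there. In particular, the minimum in step 1 exists when $\mathcal K$ is non-empty, and
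$$-2q^2\le\varphi_k\le q^2/2,\qquad\|z_k\|^2\le10q^2,\qquad\|a_k\|,\|x_k\|\le4q.\tag{4.1}$$

The convex sets $\mathcal K_k$ decrease. For $s\le t$, first-order optimality of $(z_s,G_s)$ gives
$$\varphi_t-\varphi_s\ge\tfrac12\|z_t-z_s\|^2+\beta\Big(\frac{G_t}{G_s}-1-\log\frac{G_t}{G_s}\Big).\tag{4.2}$$
Summing over consecutive rounds,
$$\sum_{k<n}\|z_{k+1}-z_k\|^2\le5q^2.\tag{4.3}$$
Between two resets, $G$ changes by a factor of at least $2$, so $\varphi$ rises by at least $\beta/6$. Call round $k$ *exceptional* if $k=n$ or round $k+1$ has a reset. By (4.1), there are at most $16J$ exceptional rounds.

**Accepting rounds.** Let $\mathcal A$ be the set of accepting rounds. If $k\in\mathcal A$ is not exceptional, then $(z_{k+1},G_{k+1}+1)\in\mathcal K_k$ and $\tau_kG_{k+1}\le12$. Thus
$$\varphi_{k+1}-\varphi_k\ge\beta\log(1+1/G_{k+1})\ge\beta\tau_k/24.$$
Summing, and using $\tau_k\le1$ in the exceptional rounds, we get
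$$\sum_{k\in\mathcal A}\tau_k\le76J.\tag{4.4}$$

Next put $S_1=-7q^2$. Let $S_{k+1}=(1-\tau_k)S_k+\tau_k\varphi_k$ for $k\in\mathcal A$, and $S_{k+1}=S_k$ otherwise. For all $t\ge k$ we have
$$\|z_t-a_k\|^2\le2(\varphi_t-S_k).$$
For $k=1$ this follows from (4.1). The inductive step follows from (4.2) and convexity of the squared norm. Taking $t=k$ and telescoping,
$$\sum_{k\in\mathcal A}\tau_k\|z_k-a_k\|^2\le2(S_{n+1}-S_1)\le15q^2.\tag{4.5}$$

**Path length.** For non-exceptional $k$,
$$x_{k+1}-x_k=(1-\tau_k)(a_{k+1}-a_k)+\tau_k(z_{k+1}-z_k).$$
We bound the length of the path $x_1,\dots,x_n$ in four parts.

- The anchor terms total at most $\sum_{k\in\mathcal A}\tau_k\|z_k-a_k\|=O(q\sqrt J)$, by (4.4), (4.5) and Cauchy–Schwarz.
- The $z$-terms for which $k$ or $k+1$ lies in $\mathcal A$ total $O(q\sqrt J)$. This follows from (4.3), (4.4) and Cauchy–Schwarz, since $\tau_k=\tau_{k+1}\le1$.
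- If both rounds probe, then $\tau_k\|z_{k+1}-z_k\|=\|x_{k+1}-x_k\|>1$. Each such term is at most its own square, so by (4.3) they total at most $720q^2/\varepsilon^2$.
- For exceptional $k<n$, both $x_k$ and $x_{k+1}$ lie within $96q/\varepsilon$ of $a_{k+1}$. These steps total $O(Jq/\varepsilon)$.

Now $Jq/\varepsilon\le J^2+q^2/\varepsilon^2$ and $J^2=O(q)$. The path $0,x_1,\dots,x_n$ therefore has length $O(q\sqrt J+q^2/\varepsilon^2)$.

Successive probes are more than $1$ apart, so this length bounds their number. For the same reason, the flips per weight between two probes are at most twice the distance between them. There are at most $F(0)-F_*$ accepting rounds, so the scheme stops. Its final move costs $O(q)$. ∎

## 5 Lower Bounds

Let $v_1,\dots,v_T\in\mathbb R^d$ have independent entries uniform on $[-1,1]$. Write $Va=\sum_ja_jv_j$, let $E$ be the span of the $v_j$, and let $|a|$ be the ordinary Euclidean norm on $\mathbb R^T$. All parameters are fixed before $d$, and *with high probability* means with probability tending to $1$ as $d\to\infty$.

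By Proposition 14 (Appendix A), with high probability
$$\langle v_j,V\mathbf 1\rangle\ge\tfrac14\ \text{ for all }j,\qquad\tfrac14|a|^2\le\|Va\|^2\le\tfrac5{12}|a|^2\ \text{ for all }a.\tag{5.1}$$
Put $\rho=q/2$ and $\mathbb B=\{x:\|x\|\le5\rho\}$. Both of our constructions reveal the directions $v_j$ one at a time, in the following sense.

**Definition 10 (Chain).** Fix $T\ge2$, $\Delta>0$ and $0<\gamma\le\ell/2$. Suppose that, for each $1\le j<T$, the vectors $v_1,\dots,v_j$ determine:

- a *gate* $O_j\subseteq\{w:\langle v_j,w\rangle>\ell\}$;
- for each lattice point $w\in\mathbb B$, a predicted value and gradient, and a vector $r_j(w)$ of norm bounded independently of $d$.

A random function $H$ on $\mathbb B$ is a *chain* if, with high probability:

(a) $H$ is convex and $1$-smooth, $|H(0)|\le\rho^2$, $\|\nabla H(0)\|\le\rho$, and $H\le-\Delta$ at some point of norm at most $\rho$;

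(b) for every $j<T$ and every lattice point $w\in\mathbb B\setminus O_j$ satisfying
$$|\langle v_l,w\rangle|\le\gamma\quad\text{and}\quad|\langle v_l,r_j(w)\rangle|\le\gamma\qquad\text{for all }l>j,\tag{5.2}$$
the prediction equals $(H(w),\nabla H(w))$, and $H(w)\ge0$.

We break each update into single writes, and call the resulting sequence of lattice points the *path* of the scheme.

**Proposition 11.** Let $H$ be a chain with $\Delta>130\varepsilon$, and fix any constant $n$. There is a random $F$ such that, with high probability uniformly over schemes, $F$ satisfies Assumption 2 and the following holds. If the scheme reaches an $\varepsilon$-optimal point within $nd$ writes, its path has by then visited, in order, points
$$w^1=0,\quad w^2\in O_1,\quad\dots,\quad w^T\in O_{T-1}$$
with $|w^{j+1}-w^j|_1\ge\ell/2$. In particular, $N_d(q,\varepsilon)\ge(T-1)\ell/4$ for large $d$.

The proof is in Appendix A. Our first chain has few links, which are far apart.

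**Proposition 12.** For $\varepsilon\le cq^2$ and large $d$, we have $N_d(q,\varepsilon)=\Omega\big(q\sqrt{\log(q^2/\varepsilon)}\big)$.

*Proof.* Put
$$T=\Big\lfloor\tfrac13\log\frac{q^2}{10^4\varepsilon}\Big\rfloor,\qquad A=\frac{\rho}{3\sqrt T},\qquad\Delta=\tfrac124^{-T}A^2,\qquad\ell=\frac A4,\qquad\gamma=\frac A8.$$
For small $c$ we have $T\ge2$, and $T4^T\le e^{3T}$ gives $\Delta>130\varepsilon$. Define
$$h_j(y)=\max\Big\{0,\ \max_{l\le j}4^{-l}A\big(A-\langle v_l,y\rangle\big)\Big\},\qquad H_j(x)=\min_y\Big\{h_j(y)+\tfrac12\|y-x\|^2\Big\}-\Delta.$$
Let $r_j(x)$ be the minimising $y$. The Moreau envelope $H_j$ is convex and $1$-smooth, and its gradient $x-r_j(x)$ has norm at most $A/4$.

Take $H=H_T$. By (5.1), the point $4AV\mathbf 1$ has norm at most $\rho$ and value $-\Delta$. Also $|H(0)|\le A^2/4$, so (a) holds.

Take $O_j=\{w:\langle v_j,w\rangle>\ell\}$, and predict using $H_j$. If $w\notin O_j$, then $\langle v_j,r_j(w)\rangle\le A/2$, so $h_j(r_j(w))\ge4^{-j}A^2/2$. Under (5.2), every later piece is at most $4^{-j}A^2/2$ at $r_j(w)$. Thus $h_T=h_j$ at that point. As $h_T\ge h_j$ everywhere, $r_j(w)$ is also the minimiser defining $H(w)$. This gives (b).

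Proposition 11 now yields $N_d\ge(T-1)A/16=\Omega(q\sqrt T)$. ∎

The second chain has many links and uses the lattice. We prescribe values and gradients which violate convexity slightly, and then add a quadratic wall around $E$. Differences of lattice points stay away from $E$, so the wall repairs every violation.

**Proposition 13.** For $1/4\le\varepsilon\le cq$ and large $d$, every scheme needs, in the worst case, $\Omega(q^2/\varepsilon^2)$ expected flips and $\Omega(q^2/\varepsilon^3)$ expected writes per weight.

*Proof.* Let $c_0\le1$ be the constant of Proposition 14, and let $\Lambda=16/c_0$. Put
$$A=C_1\varepsilon,\qquad T=\lfloor\rho^2/(9A^2)\rfloor,\qquad\ell=1,\qquad\gamma=1/(4AT).$$
The absolute constant $C_1$ is chosen below, large enough that $A\ge8\Lambda$. We then take $c$ small enough that $T\ge2$. We work on the event of Proposition 14 with $M=10\rho+2$.

**The wall.** Define
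$$W(x)=\min_{a\in[0,\infty)^T}\Big\{\tfrac12\|x-Va\|^2+\gamma\sum_ja_j\Big\}.$$
This function is convex, non-negative and $1$-smooth, with gradient $x-Va$ at the minimising $a$. By orthogonal decomposition, it is the sum of $\frac12\operatorname{dist}(x,E)^2$ and a convex function.

**The data.** Let $s_j(w)=\operatorname{sign}(\langle v_j,w\rangle)\,(|\langle v_j,w\rangle|-\gamma)_+$. Writing $\operatorname{clip}$ for truncation to $[0,1]$, put
$$h=-\min_js_j,\qquad P_j=\max_{l\le j}\operatorname{clip}(2-s_l-h),\qquad p_j=P_j-P_{j-1},$$
with $P_0=0$. Then $p$ is a probability vector supported on indices with $s_j+h<2$. At each lattice point of norm at most $5\rho+1$, prescribe
$$f_w=\Lambda W(w)+h(w),\qquad g_w=\Lambda\nabla W(w)-Vp(w).$$

**Interpolation.** Take two such points $w,w'$, and let $u=w'-w$ and $t=\min\{|u|_1,1\}$. Consider
$$D_h=h(w')-h(w)+\langle Vp(w),u\rangle.$$
The functions $s_j$ and $h$ are $1$-Lipschitz for $|\cdot|_1$, so $D_h\ge-2|u|_1$. We also have
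$$h(w')\ge-\langle Vp(w),w'\rangle-\gamma,\qquad h(w)\le-\langle Vp(w),w\rangle+2+\gamma,$$
so $D_h\ge-3$. Together these give $D_h\ge-3t$.

Each $p_j$ is $4$-Lipschitz for $|\cdot|_1$ and takes values in $[0,1]$. Since $\sum_j|p_j(w')-p_j(w)|\le2$, we get $|p(w')-p(w)|^2\le8t$. By (5.1),
$$\|g_{w'}-g_w\|^2\le2\Lambda^2b^2+8t,\qquad\text{where }b=\|\nabla W(w')-\nabla W(w)\|.$$

Let $D_W=W(w')-W(w)-\langle\nabla W(w),u\rangle$. By (2.1), $D_W\ge b^2/2$. By Proposition 14(b), $D_W\ge\frac12\operatorname{dist}(u,E)^2\ge c_0t/2$. Averaging these two bounds,
$$f_{w'}-f_w-\langle g_w,u\rangle=\Lambda D_W+D_h\ge\frac\Lambda4b^2+t\ge\frac1{8\Lambda}\|g_{w'}-g_w\|^2.$$
Hence the data extend to a convex $4\Lambda$-smooth function $f$ on $\mathbb R^d$.

Let $w^\circ$ be the lattice point nearest $4AV\mathbf 1$. By (5.1), we have $\|w^\circ\|\le\rho$ and $h(w^\circ)\le1-A$. Choosing $a=4A\mathbf 1$ gives $W(w^\circ)\le9/8$. Therefore $f(w^\circ)\le2\Lambda-A$.

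**Masking.** To control large writes, we hide $f$ far from $E$. Using the smooth maximum of Appendix A, put
$$B_1=(\Lambda+2)W-3A,\qquad\tilde f=f\vee_AB_1.$$
If $a$ attains $W(w)$, Proposition 14(a) gives
$$\langle v_j,w\rangle\ge-\|w-Va\|-\gamma\sum_la_l\ge-W(w)-\tfrac12.$$
Thus $f_w\le(\Lambda+1)W(w)+\frac12$. Every $x\in\mathbb B$ is the mean of its stochastic rounding, whose mean squared error is at most $1/4$. Convexity of $f$ and smoothness of $W$ then give $f\le(\Lambda+1)W+\Lambda$ on $\mathbb B$. It follows that $f-B_1\le4A-W$, so
$$\tilde f=B_1\ge0\qquad\text{on }\mathbb B\cap\{W>5A\}.$$

On $\mathbb B\cap\{W\le5A\}$ we have $\|\nabla W\|\le\sqrt{10A}$. Comparison with the nearest lattice point gives $\|\nabla f\|=O(\sqrt A)$ there. By (A.1), $\tilde f$ is $L_1$-smooth on $\mathbb B$, for an absolute constant $L_1\ge1$ which does not depend on $C_1$.

Set $H=\tilde f/L_1$ and $\Delta=A/(2L_1)$, and choose $C_1$ so that $\Delta>130\varepsilon$. We have $\tilde f(0)=0$, $\nabla\tilde f(0)=-v_1$ and $\tilde f(w^\circ)\le2\Lambda-3A/4\le-A/2$. This verifies Definition 10(a).

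**Predictions.** Let $W_j$ be the wall formed from $v_1,\dots,v_j$ alone. Put
$$r_j(w)=\nabla W_j(w),\qquad O_j=\{w:\langle v_j,w\rangle>1,\ W_j(w)\le5A\}.$$
Note that $\|r_j(w)\|\le\|w\|$. Under (5.2), the minimiser defining $W_j(w)$, extended by zeros, meets the optimality conditions for $W(w)$. So $W$ and $W_j$ have the same value and gradient at $w$. For $w\notin O_j$ there are two cases.

- If $W_j(w)>5A$, then $\tilde f=B_1\ge0$ near $w$, and we predict from $W_j$.
- Otherwise $s_j\le1$. By (5.2), $s_l=0$ for all $l>j$, so $h\ge0$. If $h>0$, the minimum defining $h$ is attained at an index at most $j$. If $h=0$, then $s_j+h\le1$. Either way $P_j=1$, so $p_l=0$ for $l>j$. Thus $f_w$ and $g_w$ can be computed from $v_1,\dots,v_j$, and $\tilde f(w)\ge f_w\ge0$.

Hence $H$ is a chain, and Proposition 11 gives $N_d\ge(T-1)/4=\Omega(q^2/\varepsilon^2)$.

**Writes.** Let $u=w^{j+1}-w^j$ be as in Proposition 11, and suppose it has $\mu d$ non-zero entries. Both points have $W\le5A$, so $\operatorname{dist}(u,E)\le2\sqrt{10A}$. If $\mu\le1/256$, Proposition 14(c) gives
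$$\tfrac12\le|u|_1\le\sqrt\mu\,\|u\|\le4\sqrt{10A\mu}.$$
In all cases $\mu\ge1/(640A)$. With high probability the scheme therefore makes at least $(T-1)/(640A)=\Omega(q^2/\varepsilon^3)$ writes per weight. Averaging over $V$ gives a fixed hard loss. ∎

Three limits of these results should be noted. The upper bounds assume convexity and exact evaluations. The level update uses real-valued side memory, and we do not know whether a memoryless rule can match it above the floor. The number of writes, unlike the number of flips, is determined here only for constant $\varepsilon$.

## Appendix A: Lemmas for Section 5

We first record the geometry of the random subspace $E$. Part (b) is an elementary relative of the estimates on distances to the integer lattice in [15].

**Proposition 14.** There is an absolute constant $c_0\in(0,1]$ such that, for fixed $T$, $M$ and $0<\gamma\le1/(12T)$, the following hold with high probability.

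(a) $|\langle v_j,v_l\rangle-\delta_{jl}/3|\le\gamma$ for all $j,l$. In particular, (5.1) holds.

(b) $\operatorname{dist}(u,E)^2\ge c_0\min\{|u|_1,1\}$ for all $u\in\mathbb Z^d$ with $\|u\|\le M$.

(c) $\operatorname{dist}(u,E)\ge\|u\|/2$ for all $u$ with at most $d/256$ non-zero entries.

*Proof.* Part (a) is the law of large numbers.

For (b), we claim that for an absolute $c_1>0$, with high probability,
$$\operatorname{dist}(Va,\mathbb Z^d)^2\ge c_1\min\{|a|^2,1\}\qquad\text{whenever }|a|\le2M.$$
If $|a|\le1/(2\sqrt T)$, all entries of $Va$ lie in $[-\frac12,\frac12]$, and the claim follows from (5.1). For other $a$, use the inequality $\operatorname{dist}(t,\mathbb Z)^2\ge(1-\cos2\pi t)/(2\pi^2)$ together with
$$\mathbb E\cos\big(2\pi(Va)_i\big)=\prod_j\frac{\sin2\pi a_j}{2\pi a_j}\le e^{-c_2\sum_j\min\{a_j^2,1\}}\le e^{-c_2\min\{|a|^2,1\}},$$
where $c_2>0$ is absolute. The uniform law of large numbers on the compact set $1/(2\sqrt T)\le|a|\le2M$ proves the claim.

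Now let $Va$ be the projection of $u$ onto $E$, and put $D=\|u-Va\|$. By (5.1), $|a|\le2M$, so $D^2\ge c_1\min\{\|Va\|^2,1\}$. Since $|u|_1\le\|u\|^2=D^2+\|Va\|^2$, we obtain $\min\{|u|_1,1\}\le(1+1/c_1)D^2$.

For (c), note that $\mathbb E(Va)_i^4\le|a|^4/3$. By the uniform law of large numbers on the unit sphere, with high probability $\frac1d\sum_i(Va)_i^4\le|a|^4$ for all $a$. Let $Va$ again be the projection of $u$. Hölder's inequality on the support of $u$ gives
$$\|Va\|^2=\langle u,Va\rangle\le256^{-1/4}\|u\|\,|a|\le\tfrac12\|u\|\,\|Va\|.$$
Hence $\|Va\|\le\|u\|/2$. ∎

**Smooth maximum.** For $\theta>0$, let $\sigma_\theta(t)$ equal $(t+\theta)^2/(4\theta)$ on $[-\theta,\theta]$, and $\max\{t,0\}$ elsewhere. Define
$$f\vee_\theta B=B+\sigma_\theta(f-B).$$
This lies between $\max\{f,B\}$ and $\max\{f,B\}+\theta/4$. Where $|f-B|\ge\theta$, it has the value and gradient of the larger function. It is jointly convex and non-decreasing in the two values, so it preserves convexity.

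Its gradient is $\sigma_\theta'\nabla f+(1-\sigma_\theta')\nabla B$. If $f$ and $B$ are $L$-smooth on a convex set, then $f\vee_\theta B$ is therefore smooth on that set with constant
$$L+\frac1{2\theta}\sup_{|f-B|\le\theta}\|\nabla f-\nabla B\|^2.\tag{A.1}$$

*Proof of Proposition 11.* **Extension.** Let $B(x)=\|x\|^2-4\rho^2$. Define $130F$ to be $H\vee_{\rho^2}B$ on $\mathbb B$, and $B$ elsewhere. With $t=\|x\|/\rho$, Definition 10(a) gives
$$H-B\le\rho^2(5+t-t^2/2).$$
The right side is below $-\rho^2$ near $t=5$, so the two formulas agree near the boundary of $\mathbb B$. On $\mathbb B$ we have $\|\nabla H-\nabla B\|\le16\rho$. Thus $F$ is convex, and it is $1$-smooth by (A.1).

For $t\le1$ we have $H-B\ge\rho^2(3-t-t^2)\ge\rho^2$, so $130F=H$ there. Consequently $F_*\le-\Delta/130$, and every $\varepsilon$-optimal point has $F<0$. Since $130F\ge B$, all such points have norm less than $2\rho=q$. In particular, Assumption 2 holds.

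**Simulation.** We simulate the first $nd$ writes, answering at every point of the path and keeping a counter $j$, initially $1$. Outside $\mathbb B$, answer using $B$. At $w\in\mathbb B$, first check whether $w\in O_j$. If so, record $w^{j+1}=w$ and increase $j$, stopping if it reaches $T$. Then answer by substituting the prediction for the current $j$ into the formula for $F$.

The scheme's randomness and $v_1,\dots,v_j$ determine the simulated path up to and including $w^{j+1}$. For any fixed $y$, Hoeffding's inequality gives
$$\Pr\big(|\langle v_l,y\rangle|>\gamma\big)\le2\exp\big(-d\gamma^2/(2\|y\|^2)\big).$$
There are at most $nd+1$ points. By a union bound, with high probability, (5.2) holds for each $j<T$ at every point of the path in $\mathbb B$ up to and including $w^{j+1}$.

On this event $|\langle v_j,w^j\rangle|\le\gamma$ for every recorded point. A point which raises the counter therefore lies outside the new gate. By Definition 10(b), every simulated answer is correct and has $F\ge0$. The real and simulated paths thus coincide, and no $\varepsilon$-optimal point occurs before the counter reaches $T$. Finally, the entries of $v_j$ lie in $[-1,1]$, so
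$$|w^{j+1}-w^j|_1\ge\langle v_j,w^{j+1}-w^j\rangle\ge\ell-\gamma\ge\ell/2.$$

Take $n\ge T\ell$. Every write costs at least one flip, so with high probability the scheme spends at least $(T-1)\ell/2$ flips per weight. Averaging over $V$ gives a fixed loss satisfying Assumption 2 on which its expected cost is at least $(T-1)\ell/4$. ∎
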